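# The limits of the SgenoLasso for exact QTL selection: crossover interference and dense genetic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SgenoLasso of Rabier and Delmas maps QTLs under selective genotyping by using the known correlation between markers. We study how far its selection consistency can be extended, when additive QTLs lie on markers and the goal is to recover their exact positions and signs. For stationary models of meiosis with a regular convex correlation, and under local alternatives, we prove that it is consistent for all configurations if and only if the reciprocal of the spectral density has a signed Lévy–Khintchine form. This forces a coincidence coefficient of at least 2/3. Under the Kosambi model, or a gamma model with positive interference, three QTLs are enough to defeat it. Under Haldane's model, with a fixed number $m\ge3$ of QTLs, effects of constant order and selection in the tails, we show that the worst-case sample size has exact order $1/(\delta d^4)$. Here $\delta$ is the marker spacing and $d$ the minimal distance between QTLs. For $K$ markers this reaches $K^5$, whereas thresholding succeeds as soon as $n\gg K\log K$. The negative results hold for every convex penalty applied equally to the absolute value of each coefficient, with oracle tuning.

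## 1. Introduction

### 1.1. Context and goal of the study

We work in the backcross setting of Rabier and Delmas [1]. The genome of an individual is a process $X(t)\in\{-1,+1\}$ on a chromosome $[0,T]$, with

$$EX(t)=0,\qquad EX(t)X(t')=\rho(t-t').$$

Two loci at distance $t$ recombine with probability $\{1-\rho(t)\}/2$. In Haldane's model, which is the one used in [1], $X$ changes sign at the points of a standard Poisson process, so that $\rho(t)=e^{-2|t|}$.

There are $K$ markers. The $m$ QTLs form a subset $J=\{t_1^\star<\dots<t_m^\star\}$ of the markers, and the trait is

$$Y=\mu+\sum_{j=1}^m q_jX(t_j^\star)+\sigma\varepsilon ,$$

where $\sigma>0$ and $\varepsilon$ is standard normal and independent of $X$. We write $s_j\in\{-1,1\}$ for the sign of $q_j$.

Among $n$ independent individuals, those with $Y\notin[S_-,S_+]$ are genotyped. The two thresholds are fixed, and one of them may be infinite. The score at a marker $t$ is

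$$S_n(t)=\frac1{\sqrt{n\mathcal A}}\sum_{i=1}^n h(Y_i)X_i(t),\qquad h(y)=(y-\mu)1_{y\notin[S_-,S_+]},$$

where $\mathcal A=E\,h(\mu+\sigma\varepsilon)^2$. We treat $\mu$ and $\sigma$ as known.

Let $\Sigma$ be the true correlation matrix of the markers and $S_n$ the vector of scores. Penalized regression on the decorrelated scores amounts to

$$\hat\Delta=\arg\min_\Delta\ \tfrac12(S_n-\Sigma\Delta)^\top\Sigma^{-1}(S_n-\Sigma\Delta)+\sum_{k=1}^K p(|\Delta_k|).\tag{1}$$

The **SgenoLasso** corresponds to $p(x)=\lambda x$. We call **convex cousin** any estimator (1) with $p:[0,\infty)\to\mathbb R$ convex and nondecreasing. This includes the SgenoLasso and the SgenoElasticNet. It does not include group, weighted or nonconvex penalties.

An estimator **succeeds** if its support is $J$ and its signs on $J$ are $s$. We denote by $\mathcal E_n$ the event that at least one convex cousin succeeds. A bound on $P(\mathcal E_n)$, understood as an outer probability, applies to every choice of $p$, even one made by an oracle.

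Section 4 of [1] obtains selection consistency from the irrepresentable condition and a $\beta$-min condition. Two questions remain. First, real meiosis shows strong crossover interference (see [12] for the mouse). Is it enough to use the correct $\Sigma$ in (1)? Second, the irrepresentable constant tends to one as the map becomes dense. How many individuals are then required? We answer both questions.

### 1.2. Earlier work

Zhao and Yu [3] related sign consistency to the irrepresentable condition, and verified this condition for exponentially decaying correlations. Wainwright [4] obtained sample size bounds for Gaussian designs, which match in order when the eigenvalues and the irrepresentable margin do not degenerate. We use the primal–dual construction of these papers. The SgenoLasso was extended in [2], but we know of no consistency result for it under interference, and of no matching sample size bounds on dense maps.

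Duan et al. [5] link the monotonicity of the Lasso path to diagonal dominance of the inverse Gram matrix. In kernel interpolation, the weak irrepresentable condition for all supports and signs says that all Lebesgue constants equal one. Song, Zhang and Hickernell [6] and Lin, Song and Zhang [7] need this property for their representer theorems, and decide it for particular kernels. Theorem 2.2 characterizes it within our class. When $\nu_-=0$ in (3) below, the implication from (3) to the weak condition is a form of the classical maximum principle for potential kernels [8].

Our lower bounds use a random walk that is forced to keep a constant sign, an idea used by Rojas and Wahlberg [9] for the fused Lasso. Our treatment of non-local effects relies on linear conditional expectations, in the spirit of Li and Duan [15].

### 1.3. Roadmap

Section 2 gives the criterion for consistency and applies it to the usual models of interference. Section 3 deals with the sample size under Haldane's model. All proofs are in the Appendix.

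## 2. The SgenoLasso under crossover interference

In this section the chromosome length $T$ is arbitrary, and we make the following assumption.

**(M)** The function $\rho$ is even, with $\rho(0)=1$. On $[0,\infty)$ it is convex, integrable and of class $C^2$, with $\rho''$ bounded and $\rho'(0+)=-2$.

The last equality means that distances are in Morgans. Convexity is automatic for a stationary chiasma process without chromatid interference [11]. Under (M), $\rho$ decreases to zero, and two integrations by parts give

$$\hat\rho(\xi):=\int_{\mathbb R}\rho(t)e^{i\xi t}dt=\frac2{\xi^2}\int_0^\infty\rho''(t)(1-\cos\xi t)\,dt .\tag{2}$$

Thus $\hat\rho$ is nonnegative, positive near $0$, and $\xi^2\hat\rho(\xi)\to4$ at infinity. By Fourier inversion, the correlation matrix $\Sigma_J$ of any finite set $J$ is invertible.

### 2.1. Main result

**Notation 2.1:** For a finite set $J\subset\mathbb R$ and $t\in\mathbb R$, we set

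$$\ell(t)=\Sigma_J^{-1}\big(\rho(t-t_j^\star)\big)_{j\le m},\qquad \Lambda_J(t)=\|\ell(t)\|_1 .$$

The irrepresentable condition at $t$ reads $|\ell(t)\cdot s|<1$. It holds for all signs if and only if $\Lambda_J(t)<1$.

As in [1], we consider local alternatives. We say that the SgenoLasso is **universally consistent** if, for every $T$, every finite map, every set $J$ of markers and all nonzero $a_1,\dots,a_m$, under the effects $q_j=Ma_j/\sqrt n$,

$$\lim_{M\to\infty}\ \sup_{\lambda}\ \liminf_{n\to\infty}P(\text{the SgenoLasso with parameter }\lambda\text{ succeeds})=1 .$$

**Theorem 2.2:** *Under (M), the following statements are equivalent.*

*a) There exist $\kappa\ge0$ and nonnegative measures $\nu_+,\nu_-$ on $(0,\infty)$, with $\int(1\wedge x^2)\,d\nu_+<\infty$ and $\nu_-$ finite, such that for all $\xi$*

$$\frac1{\hat\rho(\xi)}=\frac{\xi^2}4+\kappa+\int(1-\cos\xi x)\,\nu_+(dx)+\int(1+\cos\xi x)\,\nu_-(dx).\tag{3}$$

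*b) $\Lambda_J(t)\le1$ for every finite $J$ and every $t$.*

*c) $\Lambda_J(t)<1$ for every finite $J$ and every $t\notin J$.*

*d) The SgenoLasso is universally consistent.*

*If they fail, there exist $T$, a set $J$ of dyadic points and signs $s$ such that, on the maps $\delta\mathbb Z\cap[0,T]$ with $\delta=2^{-k}$ and under the effects $q_j=a_j/\sqrt n$,*

$$\lim_{k\to\infty}\ \sup_{a:\ \mathrm{sign}(a)=s}\ \limsup_{n\to\infty}P(\mathcal E_n)=0 .\tag{4}$$

The proof is given in Section A.2. The criterion does not involve $S_-$ or $S_+$, so genotyping more extreme individuals cannot restore consistency. According to (4), neither can larger constants $a_j$ or another convex cousin. Haldane's model satisfies (3), since $1/\hat\rho(\xi)=\xi^2/4+1$.

### 2.2. How much interference can be tolerated

Two adjacent intervals of length $u$ both recombine with probability $\{1-2\rho(u)+\rho(2u)\}/4$. We divide by the value expected under independence and let $u\to0$. This gives the **coincidence coefficient**

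$$c_0=\rho''(0+)/4 .$$

It equals $1$ under Haldane's model, and $0$ when interference is complete at short distances.

**Theorem 2.3:** *Assume (M).*

*i) If $c_0<2/3$, the SgenoLasso is not universally consistent, and (4) holds for some configuration.*

*ii) If $c_0\le1/4$, then (4) holds for three QTLs with signs $(-,+,+)$ that lie within less than one Morgan.*

The proof is given in Section A.3.

Let us recall the usual models [11]. Kosambi's map function gives $\rho(t)=1-\tanh2|t|$. In the gamma model, chiasmata form a stationary renewal process whose spacings have a gamma density $f$ with mean $1/2$. Each chiasma is a crossover with probability $1/2$, and $\rho''=2f$.

In the two-pathway model [13], a fraction $\theta$ of the crossovers follows a gamma model with correlation $\rho_1$, and the others form an independent Poisson process. Then

$$\rho(t)=e^{-2(1-\theta)|t|}\rho_1(\theta t).$$

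**Corollary 2.4:**

*i) For Kosambi's map function, and for every gamma model with shape larger than $1$, (4) holds with three QTLs.*

*ii) In a two-pathway model with shape larger than $1$, universal consistency fails whenever $\theta>1/\sqrt3$.*

*iii) In the two-pathway model with shape $2$, universal consistency holds if and only if $\theta\le1/\sqrt8$, that is, $c_0\ge7/8$.*

*iv) Universal consistency holds whenever $\rho$ satisfies (M) and is a mixture of exponentials.*

The proof is given in Section A.4. Part iv) extends the guarantee of [1] to recombinant inbred lines obtained by selfing without interference. Indeed, once the map is expanded by a factor $2$, the Haldane–Waddington formula [16] gives $\rho(t)=\sum_{k\ge1}2^{-k}e^{-k|t|}$.

According to Theorem 2.3 i) and Corollary 2.4 iii), the infimum of the coincidence coefficients compatible with universal consistency lies in $[2/3,\,7/8]$. We have not determined its exact value.

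## 3. The sample size under Haldane's model

We now return to the model of [1], where consistency holds, and we measure its cost. The effects are no longer local.

Fix $T$, $m\ge3$ and $0<\underline q\le\bar q$, and assume that $S_-\le\mu\le S_+$. This covers one-tailed selection, two-tailed selection and complete genotyping. The map is $\delta\mathbb Z\cap[0,T]$. For a positive multiple $d\le T/(m-1)$ of $\delta$, let $\mathcal C(\delta,d)$ be the set of configurations of $m$ QTLs on markers, at mutual distances at least $d$, with $\underline q\le|q_j|\le\bar q$.

**Theorem 3.1:** *In this setting and under Haldane's model, let $\delta$ and $d$ depend on $n$, with $\delta\to0$ and $n\delta\to\infty$.*

*i) If $n\delta d^4\to\infty$, the SgenoLasso with $\lambda=(n/\delta)^{1/4}$ succeeds with probability tending to one, uniformly on $\mathcal C(\delta,d)$.*

*ii) If $n\delta d^4\to0$, there is a sequence of configurations in $\mathcal C(\delta,d)$ for which $P(\mathcal E_n)\to0$.*

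*iii) If $n\delta/\log K\to\infty$, thresholding the coordinates of $\Sigma^{-1}S_n$ at level $\tau=(n\log K/\delta)^{1/4}$ succeeds with probability tending to one, uniformly on $\mathcal C(\delta,\delta)$.*

The proof is given in Section A.5. The assumption $n\delta\to\infty$ is natural for any method: with probability $e^{-n\delta}$, no individual has a crossover between a QTL and the next marker.

According to i), the SgenoLasso needs nothing more than this when the QTLs stay well separated. When they get closer, it loses a factor of exact order $d^{-4}$, and no convex cousin reduces this order. If adjacent markers may both be QTLs, the threshold is $n\asymp K^5$. The estimator in iii), which is the preconditioned Lasso of Jia and Rohe [10] in this setting, only needs $n\gg K\log K$.

The loss comes from two conflicting demands on $\lambda$. Between two QTLs of the same sign, false positives appear unless $\lambda\gtrsim1/(d\sqrt\delta)$. Two neighbouring QTLs of opposite signs cannot both be selected unless $\lambda\lesssim d\sqrt n$.

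All our results concern exact selection. They do not contradict the good behaviour reported in [1] for prediction and approximate localization.

## Appendix: proofs

### A.1. Preliminaries

Let $S_J$ be the vector of scores at the QTLs, and set

$$W(t)=S_n(t)-\ell(t)\cdot S_J .$$

**Lemma A.1:**

*i) The SgenoLasso succeeds if $|W(t)|<\lambda\{1-\Lambda_J(t)\}$ at all markers $t\notin J$, and $s_j[\Sigma_J^{-1}(S_J-\lambda s)]_j>0$ for all $j$.*

*ii) Suppose that a convex cousin succeeds. Set $\lambda=p'(0+)$ and $r=S_J-\Sigma_J\hat\Delta_J$. Then $s_jr_j\ge\lambda\ge0$ for all $j$, and $|W(t)+\ell(t)\cdot r|\le\lambda$ at all markers $t\notin J$.*

*Proof.* The criterion (1) is strictly convex. A vector $\Delta$ is its minimizer if and only if each coordinate of $S_n-\Sigma\Delta$ is a subgradient of $p(|\cdot|)$ at the corresponding coordinate of $\Delta$. If $\Delta$ is supported on $J$, the coordinate of $S_n-\Sigma\Delta$ at $t$ is $W(t)+\ell(t)\cdot(S_J-\Sigma_J\Delta_J)$. This gives ii). For i), take $\Delta_J=\Sigma_J^{-1}(S_J-\lambda s)$. ∎

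Let $G=\sum_jq_jX(t_j^\star)$ be the genetic value, and let $H(g)=E\,h(\mu+g+\sigma\varepsilon)$. The function $H$ is smooth, and

$$H'(g)=\sigma^{-1}E\{\varepsilon\,h(\mu+g+\sigma\varepsilon)\},\qquad H'(0)=\mathcal A/\sigma^2 .\tag{5}$$

The next lemma is proved in [1] for Haldane's model.

**Lemma A.2:** *On a fixed map, with $q_j=a_j/\sqrt n$, the vector $S_n$ converges in law to a Gaussian vector with covariance $\Sigma$ and mean $\sigma^{-2}\sqrt{\mathcal A}\sum_ja_j\rho(t-t_j^\star)$. Hence the limit of $W(t)$ is $Z(t)-\ell(t)\cdot Z_J$ with $Z\sim N(0,\Sigma)$, whatever $a$.*

*Proof.* Since $G=O(n^{-1/2})$ uniformly and $EX(t)=0$,

$$E\,h(Y)X(t)=E\,H(G)X(t)=H'(0)\,E\,GX(t)+O(1/n).$$

Moreover $E\{h(Y)^2\mid X\}\to\mathcal A$ uniformly, and the fourth moments are bounded. Lyapunov's central limit theorem applies. ∎

We also use Sparre Andersen's formula. A centred nondegenerate Gaussian random walk stays nonpositive during its first $I$ steps with probability $\pi_I=\binom{2I}I4^{-I}$, which tends to $0$.

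### A.2. Proof of Theorem 2.2

The proof is divided into four parts: b) implies a), a) implies c), c) implies d), and the failure of b) implies (4). Since (4) contradicts d), this proves the theorem.

#### Part 1: b) implies a)

Fix $\delta>0$. Let $w^N$ be the vector $\ell(0)$ for the set $\{k\delta:0<|k|\le N\}$, extended by zero to all $k\in\mathbb Z$. It is symmetric in $k$, and $\|w^N\|_1\le1$. Along a subsequence it converges coordinatewise to a symmetric $w$ with $w_0=0$ and $\|w\|_1\le1$.

Since $\rho$ vanishes at infinity, the normal equations pass to the limit:

$$\rho(j\delta)-\sum_kw_k\,\rho((j-k)\delta)=v\,1_{j=0},\qquad j\in\mathbb Z,$$

where $v\ge1-\rho(\delta)>0$. Taking Fourier series gives $F_\delta\psi_\delta=1$, with

$$F_\delta(\xi)=\delta\sum_j\rho(j\delta)e^{ij\delta\xi},\qquad \psi_\delta(\xi)=\frac{1-\sum_kw_k\cos k\delta\xi}{\delta v}.$$

Separating the positive and the negative $w_k$, we get

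$$\psi_\delta(\xi)=\kappa^\delta+\int(1-\cos\xi x)\,\nu_+^\delta(dx)+\int(1+\cos\xi x)\,\nu_-^\delta(dx),$$

where $\kappa^\delta=(1-\|w\|_1)/(\delta v)\ge0$ and $\nu_\pm^\delta$ are finite nonnegative measures on $(0,\infty)$. In particular,

$$\psi_\delta(2\xi)\le4\psi_\delta(\xi)+\psi_\delta(0).\tag{6}$$

Let $\delta\to0$. The Riemann sums $F_\delta$ converge to $\hat\rho$ locally uniformly, because $\rho$ is integrable and of bounded variation. As $\hat\rho>0$ near $0$, the $\psi_\delta$ are uniformly bounded near $0$. By (6), they are uniformly bounded on every compact set. Hence $\hat\rho>0$ everywhere, and $\psi_\delta\to1/\hat\rho$ locally uniformly.

We have $\psi_\delta(0)=\kappa^\delta+2\nu_-^\delta(0,\infty)$. Also, $\int_0^1(1-\cos\xi x)\,d\xi\ge c\,x^2/(1+x^2)$ for a constant $c>0$. So $\kappa^\delta$ and the masses of

$$\nu_-^\delta\qquad\text{and}\qquad\tilde\nu^\delta=\frac{x^2}{1+x^2}\,\nu_+^\delta$$

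are bounded. Take a subsequence along which $\kappa^\delta$ converges and both measures converge weakly on the compact space $[0,\infty]$.

For $\chi\in C_c^\infty(\mathbb R)$, put $g(x)=\int\chi(\xi)\cos(\xi x)\,d\xi$. Then

$$\int\chi\psi_\delta=\kappa^\delta g(0)+\int\{g(0)-g(x)\}\frac{1+x^2}{x^2}\,\tilde\nu^\delta(dx)+\int\{g(0)+g(x)\}\,\nu_-^\delta(dx).$$

Both integrands extend continuously to $[0,\infty]$, so we can pass to the limit. The first equals $\frac12\int\chi(\xi)\xi^2d\xi$ at $0$, so an atom of $\lim\tilde\nu^\delta$ at $0$ contributes a term $b\xi^2$. The other three possible atoms at the endpoints contribute nonnegative constants, which we include in $\kappa$.

Since $\chi$ is arbitrary, we obtain (3) with $b\xi^2$ in place of $\xi^2/4$. The two integrals in (3) are $o(\xi^2)$ by dominated convergence. Since $\xi^2\hat\rho(\xi)\to4$, we have $b=1/4$.

#### Part 2: a) implies c)

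Write $f_x(t)=\{f(t+x)+f(t-x)\}/2$ and

$$\mathcal Lf=\kappa f+\int(f-f_x)\,\nu_+(dx)+\int(f+f_x)\,\nu_-(dx).$$

We first show that

$$\rho''(t)/4=\mathcal L\rho(t),\qquad t\ne0.\tag{7}$$

Let $g\in C_c^\infty(\mathbb R\setminus\{0\})$. The function $-g''/4+\mathcal Lg$ belongs to $L^1\cap L^2$, and by (3) its Fourier transform is $\hat g/\hat\rho$. Parseval's formula gives

$$\int\rho\,(-g''/4+\mathcal Lg)=g(0)=0 .$$

On the support of $g$ we have $|\rho-\rho_x|\le C(1\wedge x^2)$. By Fubini's theorem and integration by parts, $\int g\,(-\rho''/4+\mathcal L\rho)=0$. The function in brackets is continuous away from $0$, which proves (7).

Fix $J$ and any $s\in\{-1,1\}^m$, and let $\eta(t)=\ell(t)\cdot s$. This is a linear combination of the functions $\rho(\cdot-t_j^\star)$. It vanishes at infinity, equals $s_j$ at $t_j^\star$, and satisfies $\eta''/4=\mathcal L\eta$ outside $J$. Let $\bar\eta=\max|\eta|\ge1$, and let $\mathcal Z$ be the compact set where $|\eta|=\bar\eta$. We claim that $\mathcal Z\subset J$.

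Suppose that $t\in\mathcal Z\setminus J$, say with $\eta(t)=\bar\eta$. Then $\eta''(t)\le0$, whereas $\kappa\eta(t)$ and both integrands in $\mathcal L\eta(t)$ are nonnegative. So all the terms vanish. With $\nu=\nu_++\nu_-$, the continuity of $\eta$ gives $\kappa=0$ and

$$t+x\in\mathcal Z\quad\text{for every }x\in\operatorname{supp}\nu\subset(0,\infty).\tag{8}$$

This holds for every $t\in\mathcal Z\setminus J$. Besides, $\nu\neq0$ because $1/\hat\rho(0)>0$. There are two cases.

- *The support of $\nu$ is infinite.* Fix $m+1$ points $x_i$ in it. By (8), one of the points $t+x_i$ belongs to $\mathcal Z\setminus J$. By iteration, $\mathcal Z$ is unbounded.

- *The support of $\nu$ is finite.* Then $\nu$ has finite mass $|\nu|$. The function $u=\bar\eta-\eta\ge0$ satisfies $u(t)=u'(t)=0$, and $u''=-4\mathcal L\eta\le4|\nu|u$ near $t$. For small $y>0$ this gives $\max_{[t,t+y]}u\le2|\nu|y^2\max_{[t,t+y]}u$. So $\mathcal Z$ contains an interval of positive length. By (8), and since $\mathcal Z$ is closed and $J$ is finite, $\mathcal Z$ contains the translate of this interval by a fixed $x\in\operatorname{supp}\nu$. By iteration, $\mathcal Z$ is unbounded.

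Both cases are impossible, which proves the claim. Thus $\bar\eta=1$ and $|\ell(t)\cdot s|<1$ outside $J$. As $s$ is arbitrary, c) follows.

#### Part 3: c) implies d)

Take $\lambda=\sqrt M$. In the Gaussian limit of Lemma A.2, the law of $W$ does not depend on $M$, and

$$\Sigma_J^{-1}(S_J-\lambda s)=M\sigma^{-2}\sqrt{\mathcal A}\,a+O_P(\sqrt M).$$

So the Gaussian probability of the conditions in Lemma A.1 i) tends to one as $M\to\infty$. These conditions define an open set, and the portmanteau theorem gives d).

#### Part 4: the failure of b) implies (4)

There exist $J$, $s$ and $t^\circ\notin J$ with $\eta^\circ:=\ell(t^\circ)\cdot s>1$. By continuity and translation, we may assume that these points are dyadic and lie in some interval $(0,T)$.

Fix an integer $I$, and take $\delta=2^{-k}$ small. Below, $C$ depends only on $\rho$, $J$, $s$ and $t^\circ$.

On $\mathcal E_n$, take $\lambda$ and $r$ from Lemma A.1 ii), and let $R=\|r\|_\infty\ge\lambda$. The function $\ell$ is Lipschitz, and $\ell(t_j^\star)$ is the $j$th basis vector. The constraint at the marker $t_j^\star+i\delta$ therefore gives

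$$s_jW(t_j^\star+i\delta)+(|r_j|-\lambda)\le Ci\delta R,\qquad 1\le i\le I.\tag{9}$$

Put $\omega=|W(t^\circ)|+\max_j|W(t_j^\star+\delta)|$. Taking $i=1$ in (9), we get $R-\lambda\le\omega+C\delta R$. Since $\|r-\lambda s\|_\infty=R-\lambda$, the constraint at $t^\circ$ gives

$$(\eta^\circ-1)\lambda\le\omega+\Lambda_J(t^\circ)(R-\lambda).$$

These two bounds yield $R\le C\omega+C\delta R$, hence $R\le C\omega$ for small $\delta$. Going back to (9), we see that $\mathcal E_n$ implies

$$s_1W(t_1^\star+i\delta)/\sqrt\delta\le Ci\sqrt\delta\,\omega,\qquad1\le i\le I.\tag{10}$$

This is a closed condition on $W$. By Lemma A.2, $\limsup_nP(\mathcal E_n)$ is at most its probability for $W(t)=Z(t)-\ell(t)\cdot Z_J$. This bound does not depend on $a$.

For this Gaussian process, as $\delta\to0$, we have $\omega=O_P(1)$ and

$$W(t_1^\star+i\delta)=Z(t_1^\star+i\delta)-Z(t_1^\star)+O_P(\delta).$$

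Since $\rho(u)=1-2|u|+O(u^2)$, these increments have covariances $4\delta\min(i,i')+O(\delta^2)$. The left side of (10) thus converges to a Gaussian random walk, and the right side tends to $0$. The upper limit in (4) is at most $\pi_I$, and $I$ is arbitrary. ∎

### A.3. Proof of Theorem 2.3

#### Proof of i)

We assume (3) and show that $c_0\ge2/3$.

Let $B=\sup\rho''$. The function $\rho(t)-Bt^2/2$ is concave on $\mathbb R$, so $\rho-\rho_x\ge-\min(1,Bx^2/2)$. We can therefore apply Fatou's lemma to (7) as $t\downarrow0$:

$$c_0\ge\kappa+\int(1-\rho)\,d\nu_++\int(1+\rho)\,d\nu_- .\tag{11}$$

In particular, $\int(1\wedge x)\,d\nu_+<\infty$.

Let $U,V$ be independent with density $-\rho'$ on $(0,\infty)$, and let $\Gamma(x)=P(U+V>x)$. We have $2E\rho(U)=1$ and

$$2E\rho_x(U)=P(V-U>x)+P(V>|U-x|)=\Gamma(x),$$

because $P(V>|U-x|)=P(U+V>x)-P(U-V\ge x)$.

Multiply (7) by $-2\rho'(t)$ and integrate over $(0,\infty)$. Fubini's theorem applies, since $|\rho-\rho_x|\le1\wedge2x$. The left side equals $\rho'(0+)^2/4=1$, so

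$$1=\kappa+\int(1-\Gamma)\,d\nu_++\int(1+\Gamma)\,d\nu_- .\tag{12}$$

We now compare the integrands in (11) and (12). Clearly $1-\Gamma\le1-\rho$.

The distribution function $F=1-\rho$ is concave on $[0,\infty)$ with $F(0)=0$, hence subadditive. So $F(U)+F(V)<F(x)$ implies $U+V<x$. As $F(U)$ and $F(V)$ are independent and uniform, we get $1-\Gamma\ge F^2/2$. Consequently,

$$1+\Gamma\le2-\frac{F^2}2=(1+\rho)\,\frac{2+F}2\le\frac32\,(1+\rho).$$

Formulas (11) and (12) give $1\le\frac32c_0$. Theorem 2.2 then yields i).

#### Proof of ii)

On $[0,\infty)$, let $\phi=-\rho'/2$. This function decreases continuously from $1$ to $0$. Choose $x$ with $\phi(x)=1/2$. Then $0<\rho(x)\le1-x$, so $x<1$.

Consider $J=\{-e,e,x\}$ with $e>0$ small, and $s=(-1,1,1)$. We can write

$$\ell(t)\cdot s=\alpha_e\frac{\rho(t-e)-\rho(t+e)}{1-\rho(2e)}+\beta_e\frac{\rho(t-e)+\rho(t+e)}2+w_e\,\rho(t-x).$$

For $t>0$, the two fractions tend to $\phi(t)$ and $\rho(t)$ as $e\to0$.

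Take the half difference and the half sum of the interpolation conditions at $\pm e$, together with the condition at $x$. This linear system converges to the invertible system

$$\alpha=1,\qquad\beta+w\rho(x)=0,\qquad\alpha\phi(x)+\beta\rho(x)+w=1 .$$

Hence, for $0<t<x$, the quantity $\ell(t)\cdot s$ tends to

$$\eta_0(t)=\phi(t)+\frac{\rho(x-t)-\rho(x)\rho(t)}{2\{1-\rho(x)^2\}} .$$

We have $\eta_0(0+)=1$ and, since $c_0\le1/4$ and $\rho(x)>0$,

$$\eta_0'(0+)=-2c_0+\frac{1+2\rho(x)}{2\{1-\rho(x)^2\}}>0 .$$

Therefore $\ell(t^\circ)\cdot s>1$ for some $t^\circ\in(0,x)$ and all small $e$. Part 4 of Section A.2 applies to this configuration. ∎

### A.4. Proof of Corollary 2.4

The models in i) satisfy (M) with $c_0=0$. The models in ii) satisfy (M) with $c_0=1-\theta^2$. Both statements follow from Theorem 2.3.

For iii), put $\beta=2(1+\theta)$ and $\alpha=\beta\sqrt{1+2\theta}$. Then

$$\rho(t)=(1+2\theta|t|)e^{-\beta|t|},\qquad\hat\rho(\xi)=\frac{4(\xi^2+\alpha^2)}{(\xi^2+\beta^2)^2}.$$

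It follows that

$$\frac4{\hat\rho(\xi)}=\xi^2+u+v\int_0^\infty\cos(\xi x)\,\alpha e^{-\alpha x}dx,\qquad u=\beta^2(1-2\theta),\quad v=\frac{4\theta^2\beta^2}{1+2\theta}.$$

If $u\ge v$, then (3) holds with $\kappa=(u-v)/4$, $\nu_+=0$ and $\nu_-(dx)=\frac v4\alpha e^{-\alpha x}dx$.

Conversely, assume (3). Average $1/\hat\rho(\xi)-\xi^2/4$ over $[0,R]$ and let $R\to\infty$. This gives

$$\frac u4\ge\kappa+\nu_-(0,\infty)\ge\frac1{2\hat\rho(0)}=\frac{u+v}8 .$$

So (3) is equivalent to $u\ge v$, that is, to $8\theta^2\le1$.

For iv), let $\rho(t)=\int e^{-y|t|}\,\Pi(dy)$. Then $\hat\rho(\xi)=\int2y(y^2+\xi^2)^{-1}\,\Pi(dy)$ is a Stieltjes function of $z=\xi^2$. By Theorems 7.3 and 3.2 of [14], the reciprocal of a nonzero Stieltjes function has the form

$$\kappa+bz+\int_0^\infty(1-e^{-uz})\,\gamma(du),$$

where $\kappa,b\ge0$ and $\gamma$ is a nonnegative measure with $\int(1\wedge u)\,d\gamma<\infty$. Since $1-e^{-u\xi^2}=E\{1-\cos(\xi\sqrt{2u}\,|\varepsilon|)\}$, we obtain (3) with $\nu_-=0$. As in Part 1, $b=1/4$. ∎

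### A.5. Proof of Theorem 3.1

Here $c$ and $C$ denote positive constants that depend only on the quantities fixed in Section 3. Since $G$ is bounded, $E\{|h(Y)|^k\mid X\}\le C^kk!$ for all $k\ge1$.

#### Regression on flanking loci

Let $B$ be a nonempty set of markers, and let $t\notin B$ be a marker. Denote by $u$ and $u'$ the distances from $t$ to its left and right neighbours in $B$. A missing neighbour is at infinite distance.

By the Markov property and symmetry, $E\{X(t)\mid X_B\}$ is an odd function of at most two signs. It is therefore linear, and it coincides with the linear regression of $X(t)$ on $X_B$. Solving the normal equations, we find that the left and right weights are

$$\frac{\sinh2u'}{\sinh2(u+u')}\quad\text{and}\quad\frac{\sinh2u}{\sinh2(u+u')} .$$

Let $D=X(t)-E\{X(t)\mid X_B\}$ and $v=ED^2$. Then $|D|\le2$, and

$$1-\Lambda_B(t)=\frac2{1+\coth u\coth u'},\qquad v=\frac2{\coth2u+\coth2u'}\asymp u\wedge u' .\tag{13}$$

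If $J\subset B$, then $E\,h(Y)D=0$.

If $t=t_j^\star$ and $B\supset J\setminus\{t\}$, write $H(G)=\alpha+\beta X(t)$, where $\alpha$ and $\beta$ are functions of $X_B$. Because $S_-\le\mu\le S_+$, the function $h$ is nondecreasing and not constant. By (5), $H'$ is positive, so $s_j\beta\ge c$. Therefore

$$s_jE\,h(Y)D=s_jE\,\beta D^2\ge cv .\tag{14}$$

Last, let $B'=B\cup\{t\}$. The coordinate at $t$ of $\Sigma_{B'}^{-1}X_{B'}$ is $D/v$. So the corresponding row of $\Sigma_{B'}^{-1}$ has L1 norm at most $2/v$, and

$$(\Sigma_{B'}^{-1}S_{B'})(t)=\frac1{v\sqrt{n\mathcal A}}\sum_{i=1}^nh(Y_i)D_i .\tag{15}$$

#### Proof of i)

We check the conditions of Lemma A.1 i).

Let $t\notin J$ be a marker at distance $y\ge\delta$ from $J$, and take $B=J$. The larger of $u,u'$ is at least $d/2$, so (13) gives $1-\Lambda_J(t)\ge cyd$.

The variable $W(t)=(n\mathcal A)^{-1/2}\sum_ih(Y_i)D_i$ is centred, and $EW(t)^4\le C(y^2+y/n)\le Cy^2$. By Markov's inequality,

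$$P\big(|W(t)|\ge\lambda\{1-\Lambda_J(t)\}\big)\le\frac C{\lambda^4d^4y^2}.$$

For each $k\ge1$, at most $2m$ markers have $y=k\delta$. The sum of these probabilities is thus at most $C/(\lambda^4d^4\delta^2)=C/(n\delta d^4)$, which tends to $0$.

Now take $t=t_j^\star$ and $B=J\setminus\{t\}$, so that $v\ge cd$. By (14) and (15), $s_j(\Sigma_J^{-1}S_J)_j$ has mean at least $c\sqrt n$ and variance at most $C/d$. Moreover,

$$\lambda|(\Sigma_J^{-1}s)_j|\le C\lambda/d=C\sqrt n\,(n\delta d^4)^{-1/4}=o(\sqrt n).$$

By Chebyshev's inequality, the sign conditions fail with probability at most $C/(nd)$, which tends to $0$.

#### Proof of ii)

Since $n\delta\to\infty$ and $n\delta d^4\to0$, we have $d\to0$. Choose integers $k\to\infty$ such that $g:=kd\to0$ and $k^2n\delta d^4\to0$. Place the QTLs at

$$t_1^\star=0,\qquad t_j^\star=g+(j-2)d\quad(2\le j\le m).$$

Give the effect $\underline q$ to the first two and $-\underline q$ to the others. This configuration belongs to $\mathcal C(\delta,d)$ for large $n$.

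On $\mathcal E_n$, take $\lambda$ and $r$ from Lemma A.1 ii). Every term of the sum

$$\sum_j(\hat\Delta_J)_j\,\{\rho(t_2^\star-t_j^\star)-\rho(t_3^\star-t_j^\star)\}$$

is nonnegative, because both factors are positive for $j\le2$ and negative for $j\ge3$. Hence

$$2\lambda\le r_2-r_3\le S_n(t_2^\star)-S_n(t_3^\star)=:\zeta,\qquad E|\zeta|\le C\sqrt n\,d .$$

Fix $I$. For $i\le I$ and large $n$, the vector $\ell(i\delta)$ is nonnegative and is supported on the first two QTLs, where $r_j\ge\lambda$. Lemma A.1 ii) and (13) give

$$W(i\delta)\le\lambda\{1-\Lambda_J(i\delta)\}\le2\lambda i\delta g .$$

Thus $\mathcal E_n$ implies

$$W(i\delta)/\sqrt\delta\le I\sqrt\delta\,g\,|\zeta|,\qquad1\le i\le I.\tag{16}$$

The right side has expectation at most $CIk(n\delta d^4)^{1/2}$, which tends to $0$.

It remains to find the limit of the left side, which is centred. With $B=J$, the residual at $i\delta$ is $D^{(i)}=X(i\delta)-X(0)+R^{(i)}$, where

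$$R^{(i)}=\{1-\Lambda_J(i\delta)\}X(0)+\ell_2(i\delta)\{X(0)-X(g)\}.$$

We have $E(R^{(i)})^2=O(\delta^2g^2+\delta^2/g)=o(\delta)$, since $\delta/g\le1/k$.

For $i\le i'\le I$, the product $\{X(i\delta)-X(0)\}\{X(i'\delta)-X(0)\}$ vanishes unless there is a crossover in $[0,i\delta]$. The probability of such a crossover together with a second one in $[0,t_m^\star]$ is $O(\delta t_m^\star)=o(\delta)$. If there is no second one, the product equals $4$ and $G=(m-2)\underline q\,X(0)$. Consequently,

$$E\,h(Y)^2D^{(i)}D^{(i')}=4i\delta\;E\,h\big(\mu+(m-2)\underline q\,X(0)+\sigma\varepsilon\big)^2+o(\delta).$$

The last expectation is a positive constant.

The fourth moments of $h(Y)D^{(i)}$ are $O(\delta)$, so Lyapunov's ratio is $O(1/(n\delta))$. The left side of (16) therefore converges to a nondegenerate centred Gaussian random walk. We conclude that $\limsup_nP(\mathcal E_n)\le\pi_I$ for every $I$.

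#### Proof of iii)

For a marker $t$, let $B$ be the set of all other markers, so that $v\asymp\delta$. By (14) and (15), the mean of $(\Sigma^{-1}S_n)(t)$ is zero if $t\notin J$. At $t_j^\star$ it has sign $s_j$ and modulus at least $c\sqrt n$.

For $k\ge2$ we have $E|h(Y)D|^k\le C^kk!\,\delta$. Since $\tau=o(\sqrt n)$, Bernstein's inequality shows that a given coordinate deviates from its mean by at least $\tau$ with probability at most $2e^{-c\tau^2\delta}$. Finally,

$$\tau^2\delta/\log K=(n\delta/\log K)^{1/2}\to\infty .$$

A union bound over the $K$ markers concludes the proof. ∎
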